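# Update Complexity of Event-triggered Funnel Control for Signal Temporal Logic Tasks on Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control enforces a signal temporal logic (STL) task by confining a concave robustness function to a two-sided funnel. We study how many input updates this takes, relative to a clairvoyant input that stays within a fixed fraction of the funnel. The setting is an always task of length $T$, a funnel of constant width $\gamma\to0$, and a disturbed integrator of dimension $n\ge2$ with unconstrained inputs. If the robustness is $C^\infty$ with negative definite Hessian, the best possible ratio is $\gamma^{-1/2+o(1)}\ln T$ for $T\ge\gamma^{-2}$, in every dimension and with or without randomization. For deterministic controllers and long horizons, smoothness is essential. With $k\ge2$ bounded derivatives and $n\ge6$, the worst-case exponent of $1/\gamma$ lies between $\frac12+\frac{n-5}{2k}$ and $\frac12+\frac{n+3}{2k}$. For a conjunction of a ball and a half-space in dimension $n\ge4$, it is $\frac12$ under the usual smoothed semantics and at least $\frac{n-3}{2}$ under the exact semantics.

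## I. Introduction

Signal temporal logic (STL) [1] describes timed tasks for dynamical systems, and its robust semantics [2] measure how well a trajectory performs them. Lindemann, Verginis, and Dimarogonas [3] obtained feedback laws for such tasks from prescribed performance control [4]. They replace conjunctions by a smooth concave function and keep this function inside a funnel. Lindemann, Maity, Baras, and Dimarogonas [5] gave an event-triggered [6] version and observed large savings in communication. Sampled-data and event-triggered funnel controllers for output tracking appear in [7], [8]. These works give sufficient sampling rules and leave open how many updates are necessary.

In a funnel of width $\gamma$, the rule of [5] triggers at least on the order of $T/\gamma$ times over a horizon $T$, even when one constant input would have sufficed. We therefore compare a controller, for each disturbance, with the fewest updates possible in hindsight. The closest earlier results of this kind come from online algorithms. Yi and Zhang [9] track a signal within a ball and obtain logarithmic ratios in fixed dimension. Eppstein, Goodrich, and Löffler [10] assign a moving point to one of finitely many regions. In dimension at least two, their optimal ratio is linear in the maximal overlap for deterministic algorithms and logarithmic for randomized ones. The funnel of [3], [5] differs from both settings. Its upper boundary makes the admissible set a thin shell around a convex body, and the state has to travel inside this shell.

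Our main contribution is the exact exponent of the best ratio for always tasks on an integrator with unconstrained inputs. If the robustness is $C^\infty$ with negative definite Hessian and $T\ge\gamma^{-2}$, the count $T/\gamma$ can be improved to $\gamma^{-1/2+o(1)}\ln T$ per clairvoyant update, and no further. The exponent is the same for all such tasks and all $n\ge2$. Two examples show that, for deterministic controllers, this independence of $n$ is due to smoothness. The smooth conjunction, used in [3], [5] to obtain a gradient, can thus change the order of the communication cost.

The lower bounds concern keeping the funnel, which is more than satisfying the formula. They apply to every design that keeps the funnel for the plant class of [5], since this class contains the integrator. The upper bounds are proved for the integrator only, and their constants depend on $n$.

Section II collects preliminaries and Section III poses the problem. Section IV states the main result and constructs the controller. Section V proves the lower bound, Section VI gives the examples, and Section VII concludes.

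## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed ball of radius $D$ about the origin is $B_D$, and $e_1,\dots,e_n$ are the coordinate vectors. For $n\ge2$ and $W>0$, consider
$$\dot x(t)=u(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad \|w(t)\|\le W,\tag{1}$$
where the disturbance $w$ is piecewise continuous. This is the system of [5] with $f=0$ and $g=I$.

### A. Signal Temporal Logic (STL)

Let $\psi$ be a conjunction of predicates $h_i(x)\ge0$. Its exact robustness is $\rho=\min_ih_i$. The smoothed robustness of [5], with parameter $\eta>0$, is
$$\rho(x)=-\tfrac1\eta\ln\sum\nolimits_i\exp(-\eta h_i(x)).\tag{2}$$
In either case, the always task $G_{[0,T]}\psi$ is satisfied if $\rho(x(t))>0$ on $[0,T]$.

### B. Event-Triggered Control

An *input* is a right-continuous, piecewise constant map $u:[0,T]\to\mathbb R^n$ with finitely many pieces. The start of a piece is an *update*. A deterministic controller chooses $u(t)$ from the state history on $[0,t]$. Since it knows its own input, it knows $\int_0^tw$ at time $t$. Only updates are counted, so monitoring and computation at the event generator are free. A randomized controller is a random choice of a deterministic one, independent of $w$.

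### C. Prescribed Performance Control (PPC)

The controller of [5] enforces $\rho_{max}-\gamma(t)<\rho(x(t))<\rho_{max}$. We take $\gamma$ constant, as permitted there, and denote the center of the funnel by $\bar\rho$. The requirement becomes
$$|\sigma(x(t))|<1\ \text{ for all }t\in[0,T],\qquad \sigma(x):=\tfrac2\gamma\big(\rho(x)-\bar\rho\big).\tag{3}$$
The transformed error of [5] equals $\ln\frac{1+\sigma}{1-\sigma}$. A bound on its magnitude is therefore a bound $|\sigma|\le\lambda$ with $\lambda<1$.

## III. Problem Definition

**Assumption 1.** The function $\rho$ is concave, the set $\{\rho>0\}$ is bounded, and $0<\bar\rho<\rho_{opt}:=\max\rho$. The state $x_0$ lies on $\Sigma:=\{\rho=\bar\rho\}$.

**Assumption 2.** The function $\rho$ is $C^2$ and its Hessian is negative definite.

**Example 1.** Let the $h_i$ be concave and $C^\infty$, and let (2) satisfy Assumption 1. Then $\rho$ is $C^\infty$ and
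$$-\nabla^2\rho=-\sum\nolimits_i\pi_i\nabla^2h_i+\eta\,\mathrm{Cov}_\pi(\nabla h_i),\qquad \pi_i\propto e^{-\eta h_i}.$$
Assumption 2 holds if some $h_i$ has negative definite Hessian. It also holds if all $h_i$ are affine. In that case $\rho$ would be affine along any null direction of the covariance, contradicting Assumption 1.

Fix $\lambda\in(0,1)$. Let $N^*(w)$ be the least number of pieces of an input, chosen with knowledge of $w$, that keeps $|\sigma(x(t))|\le\lambda$ on $[0,T]$. It is finite, because the mean of $w$ can be cancelled on short intervals. A controller is *admissible* if it achieves (3) for every disturbance and every outcome of its random choices. It may know all problem data except $w$. Its number of updates is $N(w)$.

**Problem 1.** Determine, for small $\gamma$,
$$R_{det}:=\inf\ \sup_w\frac{N(w)}{N^*(w)},\qquad R_{ran}:=\inf\ \sup_w\frac{\mathbb E\,N(w)}{N^*(w)},$$
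where the infima run over admissible deterministic and randomized controllers, respectively.

Positive constants $c,C$, and the threshold implied by "small $\gamma$", never depend on $\gamma$, $T$, or $w$. Let $\{\rho>0\}\subset B_D$, and let $G$ be a Lipschitz constant of $\rho$ on $B_{D+1}$. Under Assumption 2, let $\kappa I\preceq-\nabla^2\rho\preceq LI$ on $B_{D+1}$, with $\kappa>0$.

Let $x^*$ maximize $\rho$. By concavity, $\rho$ is nonincreasing along every ray from $x^*$, with slope at most $-c$ near $\Sigma$. We use two geometric facts.

- **(F1)** For small $\varepsilon$, the set $\{|\rho-\bar\rho|\le\varepsilon\}$ lies between the copies of $\Sigma$ scaled about $x^*$ by $1\pm C\varepsilon$. It is thus within distance $C\varepsilon$ of $\Sigma$, has volume at most $C\varepsilon$, and contains no ball of radius larger than $C\varepsilon$.
- **(F2)** Any two points of $\Sigma$ are joined on $\Sigma$ by an arc of length at most $2\pi D$, taken from a plane section through $x^*$. Under Assumption 2 this arc is $C^1$.

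The inter-event time in [5] is at most the radius of a ball contained in the funnel. By (F1), that rule triggers at least $cT/\gamma$ times for every disturbance.

## IV. Control Synthesis

We begin with the answer to Problem 1 for smooth tasks.

**Theorem 1 (Main Result).** *Consider (1) and (3) under Assumptions 1 and 2, with $\rho\in C^\infty$ and $\lambda\in(0,1)$. For every $\varepsilon>0$ there are $c,C>0$ such that, for small $\gamma$ and all $T\ge\gamma^{-2}$,*
$$c\,\gamma^{-1/2}\frac{\ln T}{\ln(1/\gamma)}\ \le\ R_{ran}\ \le\ R_{det}\ \le\ C\gamma^{-1/2-\varepsilon}\ln T.$$
*The lower bound holds already for disturbances with $N^*(w)=1$.*

The controller simulates many constant inputs and follows one of the simulated trajectories. Its analysis has three steps. Lemma 1 bounds the cost of changing from one trajectory to another. Lemmas 2 and 3 provide a trajectory that can fail only together with many others. Theorem 2 then counts the failures, as in the halving method of online learning [11].

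Set $\delta:=(1-\lambda)/4$, $\lambda_1:=\lambda+\delta$, $\lambda_2:=\lambda+2\delta$, and
$$\varepsilon_0:=\frac{\delta\gamma}{4G},\qquad \tau_0:=\frac{\varepsilon_0}{W},\qquad V:=W+\frac{2D}{\tau_0},\qquad \tau_1:=\frac{\varepsilon_0}{V+W}<\tau_0.$$
Moving a point of the funnel by $\varepsilon_0$ changes $\sigma$ by at most $\delta/2$. Assumptions 1 and 2 hold throughout this section.

**Lemma 1.** *Let $\dot y=u_0+w$ with constant $u_0\in B_V$. Suppose that $|\sigma(x(t_0))|\le\lambda_2$ and $|\sigma(y(t_0))|\le\lambda_1$. Then an input with at most $C\gamma^{-1/2}$ pieces, computable at time $t_0$, gives $x(t)=y(t)$ for $t\ge t_0+\tau_1$. On $[t_0,t_0+\tau_1]$ we have $|\sigma(x)|<1$ and $|\sigma(y)|<\lambda_2$.*

*Proof.* Join $x(t_0)$ and $y(t_0)$ to $\Sigma$ along rays from $x^*$. Connect the two resulting points by the arc from (F2), and inscribe in it a polygon with at most $C\gamma^{-1/2}$ edges of length at most $\sqrt{\delta\gamma/L}$. On these edges $0\le\rho-\bar\rho\le\delta\gamma/8$. The whole polygon from $x(t_0)$ to $y(t_0)$ therefore lies in $\{|\sigma|\le\lambda_2\}$.

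Let $q(t)$ traverse it at constant speed in time $\tau_1$ and then rest. The input $u=u_0+\dot q$ gives $x(t)=q(t)+y(t)-y(t_0)$. During the traversal $\|y(t)-y(t_0)\|\le\varepsilon_0$, which yields both bounds. ∎

The next lemma limits how many trajectories can fail one at a time. This quantity is related to the eluder dimension [12]. The proof ends with the standard volume bound for matrices close to the identity, cf. [13].

**Lemma 2.** *Let $\rho\in C^k$ with $k\ge2$. For $i$ in a finite index set, let $a_i,z_i\in\mathbb R^n$, $v_i\in B_{4D}$, and $\theta_i\in[0,1]$. Put $x_{ij}:=z_i+a_j+\theta_iv_j$, and suppose that*
$$|\sigma(x_{ii})|=\lambda_2\ \text{ for all }i,\qquad |\sigma(x_{ij})|\le\lambda_1\ \text{ for all }i\ne j.\tag{4}$$
*Then the number of indices is at most $P:=C\gamma^{-(n+3)/(2k)}$.*

*Proof.* Let $r:=c\gamma^{1/k}$. Choose $c$ so that, in $B_{D+1}$, Taylor polynomials of $\sigma$ of degree $k-1$ have error at most $\delta/4$ within distance $2r$ of their center. Since $k\ge2$, we have $\gamma\le Cr^2$.

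*Step 1: Fixing the time.* By the pigeonhole principle, a fraction at least $cr^2$ of the indices satisfy $|\theta_i-\bar\theta|\le r^2/(4D)$ for a common $\bar\theta$. Keep these indices. Replace $a_j$ by $a_j+\bar\theta v_j$ and $\theta_i$ by $\theta_i-\bar\theta$, which leaves $x_{ij}$ unchanged. Now $\|\theta_iv_j\|\le r^2$, so
$$|\rho(z_i+a_j)-\bar\rho|\le C_1r^2\quad\text{for all }i,j.\tag{5}$$

*Step 2: Localizing one of the two point sets.* Let $b:=a_j-a_{j'}$ and $b':=z_i-z_{i'}$. Then
$$\rho(z_i+a_j)-\rho(z_i+a_{j'})-\rho(z_{i'}+a_j)+\rho(z_{i'}+a_{j'})=-b^TQb',$$
where $Q$ is the mean of $-\nabla^2\rho$ over the parallelogram with these four vertices. By (5), $|b^TQb'|\le4C_1r^2$. Expanding $(b+b')^TQ(b+b')$ gives
$$L\|b+b'\|^2\ge\kappa\big(\|b\|^2+\|b'\|^2\big)-8C_1r^2.\tag{6}$$

Let $\kappa C_2^2=L+8C_1$, and let $A$ and $Z$ be maximal $C_2r$-separated subsets of $\{a_j\}$ and $\{z_i\}$. By (6), distinct pairs in $A\times Z$ have sums at distance at least $r$. The open balls of radius $r/2$ about these sums are disjoint and lie in $\{|\rho-\bar\rho|\le Cr\}$. Hence (F1) gives $|A|\,|Z|\le Cr^{1-n}$.

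Consequently, one of the sets $\{a_j\}$ and $\{z_i\}$ is covered by $Cr^{(1-n)/2}$ balls of radius $r$. Keep only the indices belonging to the ball that holds the most indices.

*Step 3: Counting the remaining indices.* Suppose first that the $a_j$ lie within $r$ of a point $\bar a$. Expand $\sigma$ at $z_i+\bar a$. For each $i$, this approximates $\sigma(x_{ij})$ within $\delta/4$ by a polynomial in $(a_j,v_j)$ of degree less than $k$. If instead the $z_i$ lie within $r$ of $\bar z$, expand at $\bar z+a_j$. For each $j$, this gives such a polynomial in $(z_i,\theta_i)$.

In both cases there is a matrix $E$ of rank at most $m:=\binom{2n+k}{2n}$ with $|E_{ij}-\sigma(x_{ij})|\le\delta/4$. Its rows have maximum norm at most $1$. By (4), rows $i$ and $i'\ne i$ differ by at least $\delta/2$ in column $i$. Comparing volumes in the row space shows that there are at most $(1+4/\delta)^m$ rows.

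The original number of indices is therefore at most $Cr^{-2}r^{(1-n)/2}=Cr^{-(n+3)/2}$. ∎

Call a pair $(z,\theta)\in\mathbb R^n\times[0,1]$ a *scenario*. It *hits* a pair $(a,v)$ if $|\sigma(z+a+\theta v)|=\lambda_2$, and it *removes* that pair if $|\sigma(z+a+\theta v)|>\lambda_1$.

**Lemma 3.** *Let $\rho\in C^k$ with $k\ge2$. Every nonempty finite family $\mathcal A$ of pairs in $\mathbb R^n\times B_{4D}$ has a member such that each scenario hitting it removes at least $|\mathcal A|/(2P)$ members.*

*Proof.* Otherwise, choose for each member a scenario that hits it and removes fewer than $|\mathcal A|/(2P)$ members, itself included. Join the member by an edge to the other members that this scenario removes. The resulting graph has average degree $\bar d$ with $\bar d+1<|\mathcal A|/P$. By Turán's theorem, it has an independent set of size at least $|\mathcal A|/(\bar d+1)>P$. This set and its scenarios satisfy (4), contradicting Lemma 2. ∎

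**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho\in C^k$ with $k\ge2$. For small $\gamma$ and $T\ge1$,*
$$R_{det}\le C\gamma^{-\frac12-\frac{n+3}{2k}}\ln(T/\gamma),\qquad R_{ran}\le C\gamma^{-\frac12}\ln(T/\gamma).$$
*The constants depend on the task only through $D$, $\kappa$, $\rho_{opt}-\bar\rho$, and the $C^k$ norm of $\rho$ on $B_{D+1}$.*

*Proof.* The controller works in phases. In a phase starting at time $s$, the *candidates* are the trajectories
$$y(t)=y_0+(t-s)u_0+\int_s^tw,$$
where $y_0$ runs through an $\varepsilon_0$-net of $B_D$ and $u_0$ through an $(\varepsilon_0/T)$-net of $B_V$. Their number is $H\le(CT/\gamma)^{3n}$. A candidate is *alive* at time $t$ if $|\sigma(y)|\le\lambda_1$ on $[s,t]$. The controller can check this causally. To *follow* a trajectory means to apply Lemma 1 to it.

On $[s,s+\tau_0]$, the controller follows $x_0+\int_s^tw$, along which $|\sigma|\le\delta/2$. It then proceeds in rounds. At the start $t$ of a round, let $\mathcal A$ be the set of alive candidates. If $\mathcal A$ is empty, a new phase begins. Otherwise, fix $\hat y\in\mathcal A$ and define, for $y\in\mathcal A$,
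$$a_y:=y(t)-\hat y(t),\qquad v_y:=a_y-\big(y(s)-\hat y(s)\big)\in B_{4D}.$$
Differences of candidates are affine in time. Thus, for $t'\in[t,2t-s]$,
$$y(t')=\hat y(t')+a_y+\theta v_y,\qquad \theta:=\frac{t'-t}{t-s}\in[0,1].\tag{7}$$
The controller follows the candidate $y$ provided by Lemma 3. The round ends at
$$\inf\{t'>t:\ |\sigma(y(t'))|=\lambda_2\ \text{ or }\ t'=2t-s\}.\tag{8}$$
By Lemma 1, each transfer is complete before its round ends, and each round starts with $|\sigma(x)|\le\lambda_2$. Hence (3) holds.

If a round ends by the first condition in (8), then (7) and Lemma 3 show that a fraction at least $1/(2P)$ of $\mathcal A$ is no longer alive. This happens at most $1+2P\ln H$ times per phase. If a round ends by the second condition, then $t-s$ doubles. This happens at most $\log_2(T/\tau_0)$ times. A phase therefore costs at most $C\gamma^{-1/2}P\ln(T/\gamma)$ updates.

Next, suppose that an input attaining $N^*(w)$ is constant on the interior of a completed phase. The phase lasts at least $\tau_0$ and the corresponding state stays in $B_D$, so this constant lies in $B_V$. Some candidate then stays within $2\varepsilon_0$ of that state. It is still alive at the end of the phase, a contradiction. There are thus at most $N^*(w)$ phases, which proves the first bound.

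For the second bound we use the random selection of [10]. Draw a fresh uniformly random order of the candidates in each phase. In each round, follow the first alive candidate until $|\sigma(y)|=\lambda_2$. Given $w$ and $s$, the alive sets are nested, so they are initial segments of a ranking that does not depend on the random order. The candidate of rank $i$ is followed at most once, and only if it precedes those of ranks $1,\dots,i-1$ in the random order. This has probability $1/i$. The expected number of rounds per phase is therefore at most $1+\ln H$. ∎

**Remark 1.** The controller economizes on updates only. Its transfers use inputs of size $O(\gamma^{-2})$, and its number of candidates is exponential in $n$.

## V. Lower Bound

The disturbances below first let the trajectories of several constant inputs drift apart on $\Sigma$. They then move these trajectories together in such a way that at least one stays on $\Sigma$, while the controller has to update often.

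**Definition 1.** A *trap* of duration $\Delta$ has two parts.

1. The *spreading* consists of a set $A\subset B_{2D}$ and a $C^1$ curve $\beta:[0,1]\to\mathbb R^n$, both independent of $\gamma$. They satisfy $\beta(0)=x_0$ and $\beta(\theta)+\theta a\in\Sigma$ for all $a\in A$ and $\theta\in[0,1]$.
2. The *attack* is a rule producing a piecewise $C^1$ curve $\zeta:[0,\Delta]\to\mathbb R^n$ and a *survivor* $a\in A$. They satisfy $\zeta(0)=\beta(1)$, $\|\dot\zeta\|\le W/2$, $\zeta(t)+a\in\Sigma$ for all $t$, and $\zeta(\Delta)+a=x_0$.

The trap *costs* $M$ if every causally chosen, continuous, piecewise affine *offset* $p$ with $|\sigma(\zeta+p)|<1$ has at least $M$ breakpoints in $(0,\Delta)$. In an *adaptive* trap, the rule observes the past of $p$. In a *random* trap, it uses only a fresh coin, and breakpoints are counted in expectation.

**Lemma 4.** *Let Assumption 1 hold, and let a trap of duration $\Delta$ cost $M$. Put $\Lambda:=4DG(\Delta+12)/(\lambda\gamma)$, let $\gamma$ be small, and let $T\ge4\Lambda$. For every admissible deterministic controller, there is a disturbance with $N^*(w)=1$ and*
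$$N(w)\ge M\lfloor\log_\Lambda(T/4)\rfloor.$$
*For a random trap, the same holds for randomized controllers and $\mathbb E\,N(w)$.*

*Proof.* Use epochs $j=1,\dots,J$, where $J:=\lfloor\log_\Lambda(T/4)\rfloor$. Epoch $j$ starts at time $s_j$, with $s_1=0$, and defines a signal $w_0$ in three stages.

1. For a time $\Lambda^j$, let $w_0=\frac{d}{dt}\beta\big((t-s_j)/\Lambda^j\big)$.
2. For a time $\Delta$, run the attack and let $w_0=\dot\zeta$. Call its survivor $a_j$.
3. For one time unit, let $w_0=-(s_j+\Delta)a_j/\Lambda^j$.

For small $\gamma$ we have $\Lambda\ge\Delta+2$, so $s_{j+1}\le4\Lambda^j\le T$. After the last epoch, let $w_0=0$. Define
$$w(t):=w_0(t)-\sum_{i:\ \text{attack }i\text{ has ended by time }t}a_i/\Lambda^i.$$
This uses $a_i$ only after it has been determined. Apart from $\dot\zeta$, the contributions to $w$ total $O(\gamma)$, so $\|w\|\le W$.

During an attack, $p:=x-\zeta$ is affine between updates of the controller. Each epoch therefore forces $M$ updates. For a random trap this holds in expectation, and $w$ depends only on the coins. Some outcome of the coins then attains the expected total.

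It remains to show that $N^*(w)=1$. Apply the constant input $u^*:=\sum_{i\le J}a_i/\Lambda^i$. If each summand acted only during the first stage of its own epoch, and the third stages and cancellations were absent, the state would stay on $\Sigma$. In epoch $i$ it would follow $\beta(\theta)+\theta a_i$ and then $\zeta+a_i$, returning to $x_0$.

In fact, summand $i$ also acts before epoch $i$ and during attack $i$, for a total time $s_i+\Delta$. The third stage removes the resulting displacement, and $w$ cancels the summand once the attack has ended. During epoch $j$, the distance to $\Sigma$ is therefore at most
$$2D\Big(\frac{s_j+\Delta}{\Lambda^j}+\sum_{i>j}\frac{s_{j+1}}{\Lambda^i}\Big)\le\frac{2D(\Delta+12)}{\Lambda}=\frac{\lambda\gamma}{2G}.$$
After the last epoch the state rests at $x_0$. Thus $|\sigma|\le\lambda$ throughout. ∎

A controller could exploit the motion of $\zeta$ to change its offset with few updates, just as the trajectories do during the spreading. The next lemma prevents this by timing $\zeta$ with a Cantor staircase.

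**Lemma 5.** *Let Assumptions 1 and 2 hold, and fix $\ell_0>0$. Every piecewise $C^1$ curve of length at most $\ell_0$ has a parametrization $\zeta$ with speed at most $W/2$ and the following property. If $p$ is affine and $|\sigma(\zeta+p)|<1$ on a time interval $I$, then $p$ moves by at most $C_0\sqrt\gamma$ on $I$, where $C_0:=90/\sqrt\kappa$. The duration is the same for all these curves and is at most $C\gamma^{-3/5}$.*

*Proof.* Let $m$ be minimal with $2^m\ge\ell_0G/\gamma$, and let $\tau:=2\gamma/(GW)$. Carry out $m$ steps of the middle-thirds construction on $[0,3^m\tau]$. On each of the $2^m$ remaining intervals, traverse a fraction $2^{-m}$ of the curve at constant speed. Pause elsewhere. The speed is at most $W/2$, and the duration is at most $C\gamma^{1-\log_23}\le C\gamma^{-3/5}$.

Every interval $I$ contains an interval $I'$ with $|I'|\ge|I|/18$ on which $\zeta$ moves by at most $\gamma/G$. If $|I|<6\tau$, take any sixth of $I$. Otherwise, $I$ contains a triadic interval of length at least $\max(3\tau,|I|/6)$, and $\zeta$ pauses on its middle third.

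Fix $t_0\in I'$. On the segment $\{\zeta(t_0)+p(t):t\in I'\}$ we have $|\rho-\bar\rho|\le3\gamma/2$. If this segment has length $l$, the value of $\rho$ at its midpoint exceeds the mean of the endpoint values by at least $\kappa l^2/8$. Hence $l^2\le24\gamma/\kappa$, and $p$ moves by at most $18l\le C_0\sqrt\gamma$ on $I$. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\gamma$ be small, and let $T\ge\gamma^{-2}$. For every admissible randomized controller there is a disturbance with $N^*(w)=1$ and*
$$\mathbb E\,N(w)\ge c\,\gamma^{-1/2}\frac{\ln T}{\ln(1/\gamma)}.$$

*Proof.* Let $\nu$ be the inner unit normal and $e$ a unit tangent of $\Sigma$ at $x_0$. For some small $\ell>0$, the surface $\Sigma$ contains a graph $x_0+\xi e+\varphi(\xi)\nu$, $|\xi|<3\ell$. Here $\varphi$ is $C^2$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$. For $\theta\in[0,1]$, consider
$$\int_{-1}^1\varphi'(\xi+s\theta\ell)\,ds=0.$$
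The left side is negative at $\xi=-\ell$, is positive at $\xi=\ell$, and has positive derivative in $\xi$. It therefore has a unique root $\xi(\theta)\in(-\ell,\ell)$, which is $C^1$ in $\theta$ and satisfies $\xi(0)=0$. At this root, $\varphi(\xi+\theta\ell)=\varphi(\xi-\theta\ell)$. Hence
$$\beta(\theta):=x_0+\xi(\theta)e+\varphi\big(\xi(\theta)+\theta\ell\big)\nu,\qquad A:=\{\ell e,-\ell e\}$$
is a spreading.

For the attack, choose $a\in A$ by a fair coin. Let $q$ minimize $a^Tx$ over $\Sigma$. Move $\zeta+a$ along $\Sigma$ to $q$ and then to $x_0$, using the arcs of (F2) and the timing of Lemma 5.

The coin is independent of $p(0)$, so $a^Tp(0)\le0$ with probability at least $1/2$. When $\zeta+a=q$, the state $q+p-a$ is within $C\gamma$ of $\Sigma$ by (F1). At that time $a^Tp\ge\ell^2-C\gamma$. With probability at least $1/2$, the offset has therefore moved by at least $\ell/2$. By Lemma 5, this takes at least $\ell/(2C_0\sqrt\gamma)$ affine pieces.

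This random trap costs $c\gamma^{-1/2}$ and has $\Lambda\le C\gamma^{-8/5}$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* Apply Theorem 3 for the lower bound. For the upper bound, apply Theorem 2 with $k\ge\max(2,(n+3)/(2\varepsilon))$, and note that $\ln(T/\gamma)\le\frac32\ln T$. ∎

## VI. Examples

We now show that smoothness cannot be dropped for deterministic controllers. Both examples use two orthogonal spheres, as in Lenz's construction for unit distances [14]. Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$ with $n-d\ge2$. For $\alpha\in(0,1]$, set
$$\rho_0(x):=2+\alpha^2-\|x\|^2,\qquad \bar\rho:=1,$$
$$A:=\{(x',0):\|x'\|=\alpha\},\qquad Z:=\{(0,x''):\|x''\|=1\}.$$
Let $z_0:=e_{n-1}\in Z$, $\beta(\theta):=\sqrt{1+\alpha^2(1-\theta^2)}\,z_0$, and $x_0:=\beta(0)$. Then $\rho_0=1$ on $A+Z$ and at all points $\beta(\theta)+\theta a$ with $a\in A$. Moreover,
$$\rho_0(z+p)-1=\alpha^2-\|p\|^2-2z^Tp\qquad(z\in Z,\ p\in\mathbb R^n).\tag{9}$$
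Each attack consists of loops based at $z_0=\beta(1)$. At the end, the survivor is returned to $x_0$ along $\beta(\theta)+\theta a$, with $\theta$ decreasing from $1$ to $0$.

### A. Finitely Many Derivatives

**Theorem 4.** *Let $n\ge6$, $k\ge2$, and $d=\lfloor n/2\rfloor$. There is $\alpha=\alpha(n)$ such that, for every small $\gamma$, some predicate function $\rho$ has the following properties. It satisfies Assumptions 1 and 2, all derivatives of $\rho-\rho_0$ up to order $k$ have norm at most $1$, and for $T\ge\gamma^{-n}$,*
$$R_{det}\ge c\,\gamma^{-\frac12-\frac{d-2}{k}}\frac{\ln T}{\ln(1/\gamma)}.$$

The function $\rho$ depends on $\gamma$, but Theorem 2 holds uniformly over such functions. Since $d-2\ge(n-5)/2$, their worst-case exponent lies between $\frac12+\frac{n-5}{2k}$ and $\frac12+\frac{n+3}{2k}$.

*Proof.* *Step 1: The task.* Let $r:=C_3\gamma^{1/k}$, with $C_3$ chosen below. Call the signed coordinate vectors in $Z$ *pins*. The sphere $Z$ has dimension at least $d-1\ge2$. It therefore contains $cr^{1-d}$ points at distance at least $10r$ from each other and at least $1/2$ from the pins. The sphere $A$ has an $r$-net $\{a_i\}$ with at most $C(\alpha/r)^{d-1}$ points. For small $\alpha(n)$, we can thus assign to each $a_i$ its own such point $z_i$.

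Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with $\chi=1$ on $B_3$ and $\chi(x)=0$ for $\|x\|\ge4$. With $C_0=90$ and $C_4:=(1+\sqrt n)C_0^2+1$, define
$$\rho(x):=\rho_0(x)-C_4\gamma\sum\nolimits_i\chi\big((x-a_i-z_i)/r\big).$$
The summands have disjoint supports, so a sufficiently large $C_3\ge4C_0$ gives the derivative bounds. We may take $D=2$, $G=7$, $\kappa=1$, and $L=3$. The spreading avoids all supports.

Loop $i$ runs in $Z$ from $z_0$ through all pins to $z_i$, and returns the same way. It avoids the caps $\{\|z-z_j\|<4r\}$ for $j\ne i$. To obtain it, use great-circle arcs and replace each passage through such a cap by a shortest arc on the boundary of the cap. Its length is then bounded by a constant. Time it by Lemma 5. During this loop, $\zeta+a\in\Sigma$ for all $a\in A$ with $\|a-a_i\|\ge4r$.

*Step 2: A loop without breakpoints.* Suppose that $p$ is affine throughout loop $i$ and that $\zeta+p$ stays in the funnel. Let $p_*$ be its value at a time when $\zeta=z_i$. We claim that
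$$\operatorname{dist}(p_*,A)\le C\gamma\qquad\text{and}\qquad\|p_*-a_i\|>3r.\tag{10}$$
Each pin $o$ is visited before and after this time, and $p$ moves by at most $C_0\sqrt\gamma$. Interpolating between the two visits gives
$$|\rho(o+p_*)-1|\le\tfrac\gamma2+\tfrac38C_0^2\gamma\le C_0^2\gamma.$$
The same bound holds for $\rho_0$ with $C_0^2+C_4$ in place of $C_0^2$. Applying (9) to $\pm o$ gives $\|p_*''\|\le C\gamma$.

The points $o+p_*$ therefore lie outside all supports, and in fact $|\rho_0(o+p_*)-1|\le C_0^2\gamma$. By (9), both $|\alpha^2-\|p_*\|^2|$ and $|2o^Tp_*|$ are at most $C_0^2\gamma$. This proves the first part of (10), and it gives $\rho_0(z_i+p_*)\le1+(1+\sqrt n)C_0^2\gamma$. If $\|p_*-a_i\|\le3r$, then $\rho(z_i+p_*)\le1-\gamma$, violating (3). So (10) holds.

*Step 3: The attack.* Let $m:=\lfloor r/(4C_0\sqrt\gamma)\rfloor\ge1$. In one round, take the net point $a_i$ nearest to the current offset $p_0$, and run loop $i$ exactly $m$ times.

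Suppose that the round contains fewer than $m$ breakpoints. The breakpoints and loop ends divide it into fewer than $2m$ intervals. By Lemma 5, $p$ then stays within $r/2$ of $p_0$. Some loop has no interior breakpoint. For this loop, the first part of (10) gives $\|p_0-a_i\|\le r/2+C\gamma+r\le2r$. Hence $\|p_*-a_i\|\le3r$, contradicting the second part.

Each round thus forces $m$ breakpoints, and it rules out at most a fraction $Cr^{d-1}$ of the area of $A$. A survivor remains after $cr^{1-d}$ rounds. The trap costs $M\ge c\gamma^{-1/2}r^{2-d}$ and has $\Lambda\le C\gamma^{-8/5-(d-1)/2}$. Lemma 4 applies. ∎

### B. Exact versus Smoothed Conjunction

**Theorem 5.** *Let $n\ge4$, $\bar\rho=1$, and*
$$\psi:=(3-\|x\|^2\ge0)\wedge(1-x_n\ge0).$$
*For small $\gamma$ and $T\ge\gamma^{-n}$, the following hold.*

1. *With the smoothed robustness (2), any fixed $\eta\ge1$, and $x_0\in\Sigma$, we have $R_{det}=\gamma^{-1/2+o(1)}\ln T$.*
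2. *With the exact robustness and $x_0=\sqrt2\,e_{n-1}$, we have $R_{det}\ge c\,\gamma^{-(n-3)/2}\ln T/\ln(1/\gamma)$.*

*Proof.* In the first case, $\rho(-e_n)=2-(\ln2)/\eta>1$. The claim follows from Example 1 and Theorem 1.

In the second case, take $d=n-2$ and $\alpha=1$, so that $\rho=\min(\rho_0,1-x_n)$ and $\Sigma$ bounds a half ball. The curved part of $\Sigma$ will force the offset close to $A$. The flat part will then let us push the state over the rim, in the manner of the disk construction of [10].

A round consists of four loops of equal, constant duration. Each of the first three follows the half circle $Z\cap\{x_n\le0\}$ from $z_0$ to $-z_0$ and back, with identical timing. Extrapolate the last affine piece of $p$ to the middle of the fourth loop, and call the result $p_*$. Put
$$\omega:=(p_*'/\|p_*'\|,0)\in A,\qquad b:=\sqrt2-1+(C_5+1)\gamma,$$
where $C_5$ is an absolute constant found below. If $p_*'=0$, choose $\omega\in A$ arbitrarily. The fourth loop moves along straight segments from $z_0$ to $0$ and on to $b\omega$, which it reaches at half time. It then retraces its path.

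Suppose that $p$ is affine during the round and that (3) holds. At the start of the first loop and the end of the third, $\zeta_n=0$, so (3) gives $p_n<\gamma/2$. This inequality then holds throughout the first three loops. Consequently, $\rho(\zeta+p)=\rho_0(\zeta+p)$ whenever $\zeta$ passes one of the three points
$$o\in\big\{-e_n,\ (\pm e_{n-1}-e_n)/\sqrt2\big\}.$$

For each $o$, the quadratic polynomial $t\mapsto\rho_0(o+p(t))-1$ has magnitude less than $\gamma/2$ at three times spaced one loop apart. Lagrange extrapolation gives $|\rho_0(o+p_*)-1|\le C\gamma$ with an absolute constant. The three points $o$ are not collinear, so (9) gives $|1-\|p_*\|^2|\le C\gamma$ and $\|p_*''\|\le C\gamma$. Thus $\|p_*'\|\ge1-C_5\gamma$ for an absolute constant $C_5$.

It follows that $\|b\omega+p_*\|\ge\sqrt2+\gamma$, which violates (3). Every round therefore forces a breakpoint.

Finally, let $a\in A$. During the first three loops, $\zeta+a$ lies on the curved part of $\Sigma$. During the fourth, it lies on the flat part provided that
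$$\|b\omega+a\|^2=(1+b)^2-b\|a-\omega\|^2\le2.$$
This fails only on a cap of radius $C\sqrt\gamma$ in the $(n-3)$-dimensional sphere $A$. A survivor remains after $c\gamma^{-(n-3)/2}$ rounds. The trap has $\Lambda\le C\gamma^{-(n-1)/2}$, and Lemma 4 gives the claim. ∎

## VII. Conclusion

For an integrator and a $C^\infty$ robustness function with negative definite Hessian, the optimal number of updates per clairvoyant update in a narrow funnel is $\gamma^{-1/2+o(1)}\ln T$ on long horizons. The square root is the cost of traveling inside a curved shell. With limited smoothness, deterministic controllers can also be forced to search for a trajectory that survives, and the worst-case exponent grows linearly with the dimension. The exact exponent for finite $k$, and corresponding bounds for constrained inputs and state-dependent dynamics, are not determined here.
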